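# When Attention Needs Negative Weights: Exact Minimax Rates for Causal Test-Time Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax Attention averages its values with nonnegative weights. Local Linear Attention (LLA) uses weights of both signs and provably learns smooth functions faster, but the known separation compares it only with a symmetric kernel centered at the query. We determine when the negative weights are needed. Suppose that $n$ keys in $\mathbb R^d$ arrive in $m$ stationary segments, and that a causal mechanism may use total negative weight $\nu$. We prove that the minimax risk over twice differentiable functions is

$$\Theta\Big(\big(\sqrt\kappa/n\big)^{4/(d+4)}\Big),\qquad \kappa=\min\big\{m,\ 1+1/\nu,\ n^{2/(d+5)}\big\},$$

with constants depending only on $d$. For stationary keys from any distribution on a ball, nonnegative weights therefore attain the optimal rate $n^{-4/(d+4)}$. For keys in arbitrary order, nonnegativity costs exactly one dimension. The best rate becomes $n^{-4/(d+5)}$, even for affine targets and even for nonlinear mechanisms that are monotone in the values. LLA escapes this barrier: it attains $n^{-4/(d+4)}$, up to one logarithm, on every key sequence.

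## 1 Introduction

An attention layer can be read as a regression method that fits values to keys and predicts at the query (Wang et al., 2025). In this reading, Softmax Attention is the Nadaraya–Watson estimator. Zuo et al. (2025) replaced it with local linear regression and obtained LLA. For i.i.d. keys on a smooth domain, they showed that boundary bias limits the first estimator to the rate $n^{-3/(d+3)}$, while the second attains $n^{-4/(d+4)}$. They also suggested that boundary effects are more common in autoregressive prediction, and their regression experiments use keys whose distribution changes between segments. Their theory does not cover that case.

LLA changes the weights in two ways. It makes them asymmetric around the query, and it lets them be negative. Better attention scores can reproduce the first change. No scores passed through a softmax can reproduce the second. This leads to our question: *does LLA need its negative weights, and how much negative weight is enough?*

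We make three contributions.

- We find the minimax risk, up to constants, for every sequence length, number of segments and budget of negative weight (Theorem 2.1). One tuning-free mechanism per budget attains it, and the lower bound allows nonlinear mechanisms.
- We show that nonnegativity slows the minimax rate only when drift and the causal mask occur together. If either is absent, sparsemax attention with a shifted query is rate optimal (Proposition 2.1). With both, even affine functions are hard (Proposition 2.2).
- We extend the guarantee for LLA from i.i.d. keys on a smooth domain to all key sequences (Proposition 2.3). This separates LLA polynomially from every nonnegative mechanism.

### 1.1 Related Works

**Local Regression and Signed Attention.** The closest result is the separation of Zuo et al. (2025), which also motivates Parallax (Zuo et al., 2026). Ching et al. (2026) obtain minimax in-context rates with transformers that emulate local polynomial regression. Richter and Wattenhofer (2020) point out that softmax confines outputs to a convex hull, and Ye et al. (2024) and Lv et al. (2024) propose signed attention. Opazo (2026) bounds the feature rank of nonnegative kernel attention. We know of no earlier minimax rate under a sign constraint on attention.

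**Constrained Linear Smoothers.** Under regular designs, the bias of a kernel average can be reduced by positive reweighting (Hall and Presnell, 1999; Cai, 2001) or by translating its argument (Hall and Park, 2002). Choosing weights to minimize a risk bound goes back to Sacks and Ylvisaker (1978). Abadie and L'Hour (2021) combine balance and locality on the simplex, and Arbour et al. (2025) penalize negative weights. Our mechanism is a program of this kind. What is new is its rate over all designs and the matching lower bound.

**Minimax Rates and Convex Approximation.** Without a sign constraint, the exponent $4/(d+4)$ is classical (Stone, 1982; Györfi et al., 2002). Rakhlin and Sridharan (2014) treat unconstrained online regression. Our counting argument builds on the nearest-point approximation of convex bodies (Dudley, 1974; Bronshtein and Ivanov, 1975). We also borrow coreset peeling (Agarwal et al., 2008), the use of long unpredictable sequences as a complexity measure (Russo and Van Roy, 2013), and the log-determinant potential (Vovk, 2001; Azoury and Warmuth, 2001).

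### 1.2 Notation

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\mathbb B$ is the closed unit ball of $\mathbb R^d$. Positive constants $C,c$ depend only on $d$ and may change between lines. The same holds for constants hidden in $O(\cdot)$ and $\asymp$. We write $t_-=\max(-t,0)$ and use $1/0=\infty$ and $1/\infty=0$.

## 2 Beyond Nonnegative Weights

We first define the regression problem and the budget of negative weight. We then state the minimax rate and compare it with the risk of LLA.

### 2.1 Test-Time Regression with a Sign Budget

**Data.** Let $\mathcal F$ be the set of $f\in C^2(\mathbb B)$ for which $|f|$, $\|\nabla f\|$ and $\|\nabla^2f\|$ are at most $1$. Keys lie in $\mathbb B$. Values are $v_i=f(k_i)+\xi_i$, where the $\xi_i$ are i.i.d. standard normal and independent of the keys. We take scalar values, since attention weights act coordinatewise on vector values.

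For $1\le m\le n$, let $\mathcal P_m$ consist of the following laws. The keys are independent, and $\{1,\dots,n\}$ splits into at most $m$ intervals, called *segments*, on each of which they are identically distributed. No density is assumed. Thus $\mathcal P_1$ contains all i.i.d. laws, and $\mathcal P_n$ contains all deterministic sequences.

**Mechanisms.** A *causal mechanism* is a sequence of measurable maps $o_i=o_i(k_{1:i},v_{1:i})\in\mathbb R$. As in the test-time regression task of Zuo et al. (2025), the query at position $i$ is $k_i$. We measure the risk against the noiseless target:

$$R(o;P,f)=\frac1n\sum_{i=1}^n\mathbb E\big(o_i-f(k_i)\big)^2 .$$

A mechanism has *negative mass at most* $\nu\in[0,\infty]$ if, for all $i,k,v$,

$$o_i(k,v+u)\ge o_i(k,v)-\nu\|u\|_\infty\quad\text{for every nonzero }u\ge0\text{ with }u_i=0. \tag{1}$$

For $o_i=\sum_{j\le i}s_{ij}v_j$ with weights determined by the keys, this says that $\sum_{j<i}(s_{ij})_-\le\nu$.

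The class $\nu=0$ contains Softmax Attention with arbitrary scores computed from keys and positions. It also contains sigmoid and ReLU attention with such scores, and every nonlinear map that is nondecreasing in the past values. The class $\nu=\infty$ contains all causal estimators. Define

$$\mathcal R(n,m,\nu)=\inf_{o\text{ satisfying (1)}}\ \sup_{P\in\mathcal P_m,\ f\in\mathcal F}R(o;P,f).$$

### 2.2 Learning Behavior under Drift

**Theorem 2.1.** *For all $d\ge1$, $1\le m\le n$ and $\nu\in[0,\infty]$,*

$$\mathcal R(n,m,\nu)\asymp\Big(\frac{\sqrt\kappa}{n}\Big)^{4/(d+4)},\qquad\kappa=\min\Big\{m,\ 1+\frac1\nu,\ n^{2/(d+5)}\Big\}.$$

The extreme budgets give the following rates.

| Keys | $\nu=0$ | $\nu\ge1$ |
|---|---|---|
| Stationary | $n^{-4/(d+4)}$ | $n^{-4/(d+4)}$ |
| $m\le n^{2/(d+5)}$ segments | $m^{2/(d+4)}\,n^{-4/(d+4)}$ | $n^{-4/(d+4)}$ |
| Arbitrary order | $n^{-4/(d+5)}$ | $n^{-4/(d+4)}$ |

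A budget below $\max\{1/m,n^{-2/(d+5)}\}$ gains at most a constant factor. When $m\to\infty$, the unconstrained rate is attainable exactly when $\nu$ stays bounded away from zero.

**Reducible Boundary Bias without Drift.** The first row also holds for a fresh query. The same rate holds for arbitrary keys when the mask is removed.

**Proposition 2.1.** *Let $\hat f(x)=\sum_{j=1}^ns_j(x)v_j$, where $s(x)$ is the probability vector defined by (3) below with $\nu=0$. Let $f\in\mathcal F$.*

*(a) If the keys are i.i.d. from any law $P$ on $\mathbb B$, then $\mathbb E\int(\hat f-f)^2\,dP\le Cn^{-4/(d+4)}$.*

*(b) For any fixed keys, $\frac1n\sum_i\mathbb E(\hat f(k_i)-f(k_i))^2\le Cn^{-4/(d+4)}$.*

If $P$ has a density bounded below on a domain, part (a) also bounds the Lebesgue-integrated error on that domain. This is the loss in Proposition 2.2 of Zuo et al. (2025). Their lower bound $n^{-3/(d+3)}$ is therefore specific to the centered kernel, and other nonnegative weights close the whole gap to LLA.

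**Irreducible Bias with Drift.** Under drift, the difficulty persists for the simplest targets.

**Proposition 2.2.** *Let $m\ge n^{2/(d+5)}$. There is $P\in\mathcal P_m$ such that every causal mechanism with $\nu=0$ has $R(o;P,f)\ge cn^{-4/(d+5)}$ for some affine $f\in\mathcal F$.*

### 2.3 Local Linear Attention on Arbitrary Keys

We use LLA with the RBF kernel and ridge parameter $1$. Put $z_{ij}=k_j-k_i$ and $w_{ij}=\exp(-\|z_{ij}\|^2/h^2)$. With sums over $j\le i$, let

$$\omega_i=\sum_jw_{ij},\qquad\mu_i=\sum_jw_{ij}z_{ij},\qquad\Sigma_i=\sum_jw_{ij}z_{ij}z_{ij}^\top+I,\qquad\rho_i=\Sigma_i^{-1}\mu_i.$$

The LLA weights are

$$s_{ij}=w_{ij}\,\frac{1-z_{ij}^\top\rho_i}{\delta_i},\qquad\delta_i=\omega_i-\mu_i^\top\rho_i. \tag{2}$$

**Proposition 2.3.** *For every key sequence in $\mathbb B$, every $f\in\mathcal F$ and every $h\in(0,1]$, the risk of LLA is at most*

$$C\log(2n)\Big(h^4+\frac1{nh^d}\Big).$$

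*The choice $h=n^{-1/(d+4)}$ gives $Cn^{-4/(d+4)}\log(2n)$. If $f$ is affine, the term $h^4$ can be dropped.*

On the instance of Proposition 2.2, LLA with $h=1$ thus has risk $O(\log(2n)/n)$. Appendix A proves the upper bound of Theorem 2.1 and Proposition 2.1. Appendix B proves the lower bounds, and Appendix C proves Proposition 2.3.

## 3 Optimal Algorithm

**Formulation.** Given a query $x$ and visible keys $k_j$, put $z_j=k_j-x$ and

$$\beta_x(s)=\Big\|\sum_js_jz_j\Big\|+\sum_j|s_j|\,\|z_j\|^2,\qquad\mathcal W_\nu=\Big\{s:\ \sum_js_j=1,\ \sum_j(s_j)_-\le\nu\Big\}.$$

For $\nu\le1$, the mechanism uses the weights

$$s(x)=\arg\min_{s\in\mathcal W_\nu}\ \beta_x(s)^2+\|s\|^2. \tag{3}$$

For $\nu>1$ it uses $\mathcal W_1$. The objective is strictly convex and the feasible set is compact, so the minimizer is unique and continuous in the keys and the query. The mechanism has no bandwidth and does not know the segments.

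Write $J$ for the minimum in (3). By Taylor's theorem, $\beta_x(s)$ bounds the absolute bias for every $f\in\mathcal F$. The variance is $\|s\|^2$. Hence, conditionally on the keys and the query,

$$\mathbb E\Big(\sum_js_j(x)v_j-f(x)\Big)^2\le J. \tag{4}$$

This bound needs only conditionally centered, uncorrelated noise of variance at most $1$.

**Nonnegative Weights Move the Query.** Let $\nu=0$ and $\tau=\beta_x(s(x))$. On the simplex the absolute values in $\beta_x$ can be dropped. Its subgradients then have entries $\|z_j\|^2-g^\top z_j$ with $\|g\|\le1$. The optimality condition says that, for one such $g$, the vector $s(x)$ is the Euclidean projection of $\big(-\tau(\|z_j\|^2-g^\top z_j)\big)_j$ onto the simplex. This projection is sparsemax (Martins and Astudillo, 2016), which ignores a common additive constant. Therefore

$$s(x)=\operatorname{sparsemax}\Big(\big(-\tau\|k_j-\tilde q\|^2\big)_j\Big),\qquad\tilde q=x+g/2.$$

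Mixing in a fraction $1/n$ of uniform weight increases $\beta_x(s)$ and $\|s\|$ by $O(1/n)$. So the rates for $\nu=0$ are also attained by strictly positive weights, which are a softmax of suitable scores.

**Idea of the Analysis.** If nonnegative weights cannot make $\beta_x$ smaller than $\epsilon$, then $x$ is the nearest key to every point of a tube of width about $\sqrt\epsilon$. Within a segment, these tubes can be chosen disjoint. Across segments they can overlap, but each reuse of a point lowers its squared distance to the keys by about $\epsilon$. Summing inverse distances gives $\sum_{t\le m}t^{-1/2}\asymp\sqrt m$, the factor in Theorem 2.1.

## 4 Limitations and Future Directions

**Dimension and Computation.** The results are worst-case rates for fixed $d$, and the constants in our proofs deteriorate quickly with $d$. We report no experiments. Program (3) requires a convex solve for each query, and we do not claim that it is cheaper than LLA.

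**Scope of the Lower Bound.** A network that subtracts one head from another, or whose scores depend on the values, need not be monotone. The lower bound applies to it only with the value of $\nu$ for which it satisfies (1).

**Simpler Optimal Mechanisms.** We do not know whether an RBF softmax with only a shifted query and an adaptive temperature matches sparsemax on all designs. We also do not know whether adaptive choices of bandwidth and ridge remove the logarithm in Proposition 2.3.

## A Appendix: Proof of the Upper Bounds

Throughout this appendix, $\epsilon\in(0,1]$ and $\nu\in[0,1]$. The upper bound for $\nu>1$ follows from the one for $\nu=1$.

### A.1 Certificates of Large Bias

**Definition A.1.** A finite family $A$ of points of $\mathbb B$ *covers* $x\in\mathbb B$ if some $s\in\mathcal W_\nu$ indexed by $A$ has $\beta_x(s)\le\epsilon$.

**Lemma A.1.** *If $A$ does not cover $x$, there is $g\in\mathbb B$ such that every $z=a-x$ with $a\in A$ satisfies*

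$$g^\top z\le\|z\|^2-\epsilon\qquad\text{and}\qquad|g^\top z|\le\|z\|^2+2\epsilon/\nu.$$

*Proof.* We may assume that $A$ is nonempty. We have

$$\beta_x(s)=\max_{g\in\mathbb B}\sum_a\big(|s_a|\|z_a\|^2-s_ag^\top z_a\big).$$

The sum is convex in $s$ and affine in $g$, and both domains are compact and convex. By the minimax theorem, some $g_0\in\mathbb B$ makes the sum exceed $\epsilon$ for every $s\in\mathcal W_\nu$.

Point masses show that $\alpha=\min_a(\|z_a\|^2-g_0^\top z_a)>\epsilon$. Let $a^*$ attain this minimum. If $\nu>0$ and $a\ne a^*$, put weight $1+\nu$ on $a^*$ and weight $-\nu$ on $a$. This gives $(1+\nu)\alpha+\nu(\|z_a\|^2+g_0^\top z_a)>0$, and so

$$-g_0^\top z_a\le\|z_a\|^2+2\alpha/\nu.$$

The same bound holds at $a^*$, where the left side is $\alpha-\|z_{a^*}\|^2$. Take $g=(\epsilon/\alpha)g_0$. ∎

### A.2 Length of a Chain of Certificates

**Definition A.2.** An *$\epsilon$-chain* is a finite sequence of pairs $(x_i,g_i)\in\mathbb B\times\mathbb B$ such that

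$$g_i^\top(x_j-x_i)\le\|x_j-x_i\|^2-\epsilon\qquad\text{for all }j<i.$$

The *tube* of a pair $(x,g)$ is

$$T(x,g)=\big\{x+\theta g/2+w:\ \theta\in[\tfrac14,\tfrac12],\ \|w\|\le\sqrt\epsilon/5\big\}\subset2\mathbb B.$$

Suppose that $z=x'-x$ satisfies $g^\top z\le\|z\|^2-\eta$ with $\eta\ge0$. Then every $y\in T(x,g)$ satisfies

$$\begin{aligned}\|y-x'\|^2-\|y-x\|^2&=\|z\|^2-\theta g^\top z-2w^\top z\\&\ge\tfrac12\|z\|^2+\tfrac\eta4-2\|w\|\|z\|\ \ge\ \tfrac\eta4-\tfrac{2\epsilon}{25}.\end{aligned} \tag{5}$$

For $\eta=\epsilon$, the right side is at least $\epsilon/6$.

**Lemma A.2.** *If no point lies in more than $M$ tubes of an $\epsilon$-chain, the chain has length at most $C\sqrt M\,\epsilon^{-d/2}$. Every $\epsilon$-chain has length at most $C\epsilon^{-(d+1)/2}$.*

*Proof.* The tube $T_i=T(x_i,g_i)$ contains a ball of radius $\sqrt\epsilon/5$ and a cylinder of that radius and length $\|g_i\|/8$. So its volume is at least $c(\|g_i\|+\sqrt\epsilon)\epsilon^{(d-1)/2}$. On $T_i$ we have $\|y-x_i\|\le\|g_i\|/4+\sqrt\epsilon/5\le1$. Hence

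$$\int_{T_i}\big(\|y-x_i\|^2+\epsilon\big)^{-1/2}dy\ge c\,\epsilon^{(d-1)/2}.$$

Fix $y$. By (5), the numbers $\|y-x_i\|^2$ with $y\in T_i$ differ pairwise by at least $\epsilon/6$. Therefore

$$\sum_{i:\,y\in T_i}\big(\|y-x_i\|^2+\epsilon\big)^{-1/2}\le\sum_{t=0}^{M-1}\big(\epsilon+t\epsilon/6\big)^{-1/2}\le C\sqrt{M/\epsilon}.$$

Integrating over $2\mathbb B$ proves the first claim. The same numbers lie in $[0,1]$, so there are at most $1+6/\epsilon$ of them. This proves the second claim. ∎

Negative mass supplies the second inequality of Lemma A.1, which shortens the chain.

**Lemma A.3.** *Let $\epsilon\le\nu\le1$. Suppose that an $\epsilon$-chain also satisfies*

$$|g_i^\top(x_j-x_i)|\le\|x_j-x_i\|^2+2\epsilon/\nu\qquad\text{for all }j<i.$$

*Then its length is at most $C\nu^{-1/2}\epsilon^{-d/2}$.*

*Proof.* Put $\ell=\sqrt{\epsilon/\nu}\le1$ and partition $\mathbb R^d$ into a grid of cubes of diameter $\ell$. Let $I_1=\{i:\|g_i\|\le\ell\}$. For $R=2,4,8,\dots$, let $I_R=\{i:R\ell/2<\|g_i\|\le R\ell\}$. We need only consider $R\ell\le2$.

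*Step 1: the points indexed by $I_R$ meet at most $C\ell^{-d}/R$ cubes.* This is clear for $R=1$. For $R\ge2$, split $I_R$ into $O((R\ell)^{-d})$ groups with two properties. The points of a group have diameter at most $R\ell/8$, and its directions $g_i/\|g_i\|$ lie within $1/4$ of one unit vector $e$.

For $j<i$ in a group and $z=x_j-x_i$,

$$|e^\top z|\le\frac{\|z\|}4+\frac{\|z\|^2+2\ell^2}{R\ell/2}\le\frac{\|z\|}2+2\ell.$$

Thus $\|z\|\le2\|\Pi z\|+4\ell$, where $\Pi$ is the projection onto $e^\perp$. The projection of the group is contained in $O(R^{d-1})$ sets of diameter $\ell$. The points above one such set have diameter at most $6\ell$, so they meet $O(1)$ cubes. The total is $O((R\ell)^{-d}R^{d-1})=O(\ell^{-d}/R)$.

*Step 2: one cube contains at most $C(\log2R)^{(d+3)/2}\nu^{-(d+1)/2}$ of these points.* Restrict the chain to the indices of $I_R$ in this cube. Translate its first point to the origin, and divide all points and all $g_i$ by $\ell$. The points now have diameter at most $1$, and $\|g_i\|\le R$. For $j<i$,

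$$g_i^\top(x_j-x_i)\le\|x_j-x_i\|^2-\nu,\qquad|g_i^\top(x_j-x_i)|\le3.$$

Since the first point is $0$, we get $|g_i^\top x_j|\le6$ for all $j\le i$.

Scan the points in order, starting with $H=R^{-2}I$. If $x_i^\top H^{-1}x_i>1$, replace $H$ by $H+x_ix_i^\top$. Let $H_i$ be the matrix after processing $x_i$. In both cases $x_i^\top H_i^{-1}x_i\le1$.

After $t$ updates, $\det H\ge2^tR^{-2d}$ and $H\preceq(1+t)I$. So the total number of updates is $t_*\le C\log2R$. With $\Gamma=1+36t_*$, every $i$ satisfies $g_i^\top H_ig_i\le\Gamma$ and $H_i\preceq\Gamma I$.

Consider the indices that share one value $H_i=H$. Put $y_i=H^{-1/2}x_i$ and $\tilde g_i=H^{1/2}g_i/\Gamma$. Both lie in $\mathbb B$, and for $j<i$,

$$\tilde g_i^\top(y_j-y_i)\le\frac{\|x_j-x_i\|^2-\nu}{\Gamma}\le\|y_j-y_i\|^2-\frac\nu\Gamma.$$

These pairs form a $(\nu/\Gamma)$-chain, so Lemma A.2 bounds their number by $C(\Gamma/\nu)^{(d+1)/2}$. There are at most $t_*+1$ values of $H$, which proves Step 2.

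Combining the two steps, the length of the chain is at most

$$C\ell^{-d}\nu^{-(d+1)/2}\sum_{R=1,2,4,\dots}\frac{(\log2R)^{(d+3)/2}}R\le C\nu^{-1/2}\epsilon^{-d/2}.\qquad∎$$

### A.3 Skeletons and Peeling

Consider a finite set of positions with fixed keys, split into ordered *blocks*. Position $j$ is *available* to position $i$ if $j\ne i$ and $j$ lies in the block of $i$ or in an earlier block. A *skeleton* is a set $A$ of positions such that, for every $i\notin A$, the keys at the positions of $A$ available to $i$ cover $k_i$.

**Lemma A.4.** *(a) With at most $M$ blocks, there is a skeleton of size at most $C\sqrt M\,\epsilon^{-d/2}$.*

*(b) With singleton blocks, there is a skeleton of size at most $C\max(\epsilon,\nu)^{-1/2}\epsilon^{-d/2}$.*

*Proof.* For (b), scan the positions and select each one whose key is not covered by the keys already selected. By Lemma A.1, the selected keys and their certificates form an $\epsilon$-chain. Apply Lemma A.2 if $\nu<\epsilon$, and Lemma A.3 otherwise.

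For (a), process the blocks in order. Suppose that an unselected position in the current block has a key $x$ not covered by the selected keys. Take $g$ from Lemma A.1 and put $p=x+g/2$. The first inequality of that lemma says that every selected key $a$ satisfies

$$\|a-p\|^2\ge\|x-p\|^2+\epsilon.$$

Let $x'$ be a key of the current block nearest to $p$, and put $g'=2(p-x')$. Then $\|g'\|\le\|g\|\le1$, and the last inequality also holds with $x'$ in place of $x$. Thus $x'$ has not been selected, and appending $(x',g')$ preserves the chain property. Select its position and repeat until no such $x$ remains in the block. The result is a skeleton.

We claim that tubes from one block are disjoint. Let $(x'',g'')$ be selected after $(x',g')$ in the same block. The choice of $x'$ as a nearest key gives $g'^\top(x''-x')\le\|x''-x'\|^2$. If $y$ lay in both tubes, then (5), used with $\eta=0$ and with $\eta=\epsilon$, would give

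$$\|y-x''\|^2-\|y-x'\|^2\ge-\frac{2\epsilon}{25}\qquad\text{and}\qquad\|y-x'\|^2-\|y-x''\|^2\ge\frac\epsilon6.$$

These inequalities contradict each other. So no point lies in more than $M$ tubes, and Lemma A.2 applies. ∎

Put $N=\lceil\epsilon^{-2}\rceil$. Call $i$ *exceptional* if the positions available to it do not contain $N$ disjoint sets whose keys each cover $k_i$.

**Lemma A.5.** *The number of exceptional positions is at most $C\sqrt M\,\epsilon^{-(d+4)/2}$ in case (a) of Lemma A.4, and at most $C\max(\epsilon,\nu)^{-1/2}\epsilon^{-(d+4)/2}$ in case (b). If $i$ is not exceptional, some $s\in\mathcal W_\nu$ supported on positions available to $i$ satisfies $\beta_{k_i}(s)^2+\|s\|^2\le10\epsilon^2$.*

*Proof.* Remove a skeleton, then a skeleton of the remaining positions, and continue for $N$ rounds. A surviving position is covered by the available part of each removed skeleton, so it is not exceptional. This proves both counts.

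For the last claim, average the $N$ covering weight vectors. By convexity, the average $s$ lies in $\mathcal W_\nu$ and has $\beta_{k_i}(s)\le\epsilon$. The vectors have disjoint supports, and each has $\ell_1$ norm at most $1+2\nu\le3$. So $\|s\|^2\le9/N\le9\epsilon^2$. ∎

### A.4 Proof of the Upper Bound in Theorem 2.1

Let $J_i$ be the minimum in (3) for the query $k_i$ and the keys $k_{1:i}$. Putting all weight on position $i$ shows that $J_i\le1$. Define $\pi(\epsilon)=\frac1n\sum_i\Pr(J_i>10\epsilon^2)$. Suppose that $\pi(\epsilon)\le C(\epsilon_0/\epsilon)^p$ on $(0,1]$ for some $p\ge9/4$. Then (4) and $\pi\le1$ give

$$R(o;P,f)\le\int_0^120\,\epsilon\,\pi(\epsilon)\,d\epsilon\le C\epsilon_0^2. \tag{6}$$

We prove one such tail bound for each term of $\kappa$.

**Arbitrary Keys.** With singleton blocks, every available position is visible under the causal mask. Lemma A.5 gives

$$\pi(\epsilon)\le\frac Cn\,\epsilon^{-(d+5)/2}\qquad\text{and, for }\nu>0,\qquad\pi(\epsilon)\le\frac C{n\sqrt\nu}\,\epsilon^{-(d+4)/2}.$$

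By (6), the risk is at most $Cn^{-4/(d+5)}$ and at most $C(n\sqrt\nu)^{-4/(d+4)}$. These bounds correspond to the terms $n^{2/(d+5)}$ and $1+1/\nu$.

**Segments.** Cut the segments into at most $2m$ pieces of length at most $L=\lceil n/m\rceil$. Fix $t\le L$. Form one block from the first $t$ positions of each piece, using the whole piece if it is shorter. By Lemma A.5, at most $Z=C\sqrt m\,\epsilon^{-(d+4)/2}$ positions of this block system are exceptional.

The keys in a block are exchangeable, and the definition of an exceptional position does not use the order within a block. So, if piece $a$ has length at least $t$, each of the $t$ positions in its block is exceptional with the same probability $p_{a,t}$. Summing over these pieces gives $\sum_ap_{a,t}\le\min(2m,Z/t)$.

Every position available to the $t$-th position $i$ of a piece precedes $i$. Hence $\Pr(J_i>10\epsilon^2)\le p_{a,t}$. Since $mL\le2n$,

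$$\pi(\epsilon)\le\frac1n\sum_{t=1}^L(2m)^{1/10}(Z/t)^{9/10}\le C(Z/n)^{9/10}.$$

This has the required form, with $p=9(d+4)/20\ge9/4$ and $\epsilon_0=(\sqrt m/n)^{2/(d+4)}$. By (6), the risk is at most $C(\sqrt m/n)^{4/(d+4)}$.

All three bounds hold for the same mechanism, so their minimum does too. ∎

### A.5 Proof of Proposition 2.1

For (b), put all keys in one block. By Lemma A.5, the fraction of queries $k_i$ with $J>10\epsilon^2$ is at most $C\epsilon^{-(d+4)/2}/n$. Integrate as in (6).

For (a), draw $x\sim P$ independently and put it in one block with the $n$ keys. Exchangeability and Lemma A.5 give $\Pr(J>10\epsilon^2)\le C\epsilon^{-(d+4)/2}/n$ for $\epsilon\le1$. A point mass on any key shows that $J\le6^2+1$. So the event $J>10$ contributes at most $C/n$ to $\mathbb EJ$, and the rest is bounded as in (6). Conclude with (4). ∎

## B Appendix: Proof of the Lower Bounds

### B.1 A Testing Bound for Limited Negative Mass

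Let $K\le m$, and let $\Lambda_1,\dots,\Lambda_K\subset\mathbb B$ be disjoint, finite and nonempty. Split the positions into $K$ segments of length at most $2n/K$. Draw the keys of segment $a$ uniformly from $\Lambda_a$. This defines a law $P\in\mathcal P_m$.

**Lemma B.1.** *Let $\theta\mapsto f_\theta$ be linear on $\mathbb R^D$, with $f_\theta\in\mathcal F$ for $\theta\in[-2,2]^D$, and let $\gamma>0$. Suppose that for every $a$ and every $x\in\Lambda_a$ there is $\Delta\in[-1,1]^D$, with at most $d+2$ nonzero entries, such that:*

1. *$f_\Delta(x)=\gamma$;*
2. *$-\gamma/(2\nu)\le f_\Delta\le0$ at every other point of $\Lambda_1\cup\dots\cup\Lambda_a$;*
3. *$\gamma^2\big(1+2n/(K|\Lambda_a|)\big)\le1$.*

*Then every mechanism satisfying (1) has $R(o;P,f_\theta)\ge c\gamma^2$ for some $\theta\in[-2,2]^D$.*

*Proof.* Fix a position $i$ in segment $a$ and condition on the keys. Take $\Delta$ for $x=k_i$, and let $S=\{j\le i:k_j=k_i\}$. By conditions 1 and 2,

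$$\big(f_\Delta(k_j)\big)_{j\le i}=\gamma\mathbf 1_S-u,\qquad u\ge0,\quad u_i=0,\quad\|u\|_\infty\le\gamma/(2\nu).$$

Let $v$ be the value vector under $f_\theta$. Then $v+\gamma\mathbf 1_S-u$ has the law of the values under $f_{\theta+\Delta}$. By (1),

$$o_i(v+\gamma\mathbf 1_S-u)\le o_i(v+\gamma\mathbf 1_S)+\gamma/2.$$

Let $E=\{v':o_i(v')\le f_\theta(k_i)+\gamma/4\}$. If $v\notin E$, the error under $f_\theta$ is at least $\gamma/4$. If $v+\gamma\mathbf 1_S\in E$, the error under $f_{\theta+\Delta}$ is at least $\gamma/4$.

By Pinsker's inequality, the laws of $v$ and $v+\gamma\mathbf 1_S$ are within $\gamma\sqrt{|S|}/2$ in total variation. So the conditional mean squared errors $e_i(\cdot)$ satisfy

$$e_i(\theta)+e_i(\theta+\Delta)\ge\frac{\gamma^2}{16}\Big(1-\frac{\gamma\sqrt{|S|}}2\Big).$$

Let $\theta$ be uniform on $[-2,2]^D$. The point $\theta+\Delta$ stays in this cube with probability at least $(3/4)^{d+2}$. Integrating over that event gives

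$$2\,\mathbb E_\theta\, e_i(\theta)\ge\Big(\frac34\Big)^{d+2}\frac{\gamma^2}{16}\Big(1-\frac{\gamma\sqrt{|S|}}2\Big).$$

The sets $\Lambda_a$ are disjoint, so $\mathbb E|S|\le1+2n/(K|\Lambda_a|)$. Condition 3 and Jensen's inequality give $\gamma\,\mathbb E\sqrt{|S|}\le1$. Averaging over the keys and over $i$ proves the lemma. ∎

### B.2 Proof of the Lower Bound in Theorem 2.1

We place the keys on parallel hyperplanes that advance slightly in each segment. Set

$$K=\lceil\kappa/8\rceil,\qquad h=\frac1{8\sqrt d}\Big(\frac{\sqrt K}n\Big)^{1/(d+4)},\qquad r=h\sqrt K.$$

Since $\kappa\ge1$, we have $K\le\kappa$. Hence $K\le m$ and $K\le n^{2/(d+5)}$, and the latter gives $h\le r\le1/(8\sqrt d)$. We also have

$$K-1\le1/(4\nu). \tag{7}$$

This is clear if $K=1$. Otherwise $8<\kappa\le1+1/\nu$, so $K-1\le(1+1/\nu)/8\le1/(4\nu)$.

**Keys.** For $1\le a\le K$, let

$$\Lambda_a=\Big(\big(ar/K+4r\mathbb Z\big)\times h\mathbb Z^{d-1}\Big)\cap\big[0,d^{-1/2}\big]^d.$$

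These are disjoint subsets of $\mathbb B$, and $|\Lambda_a|\ge cr^{-1}h^{1-d}$.

**Functions.** Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $\|y\|\le1/2$ and $0$ for $\|y\|\ge1$. For $\theta=(\theta',\theta'',(\theta_p)_p)$, put

$$f_\theta(y)=c_0\Big[\theta'r^2\sin\frac{\pi y_1}{2r}+\theta''r^2\cos\frac{\pi y_1}{2r}+h^2\sum_{p\in h\mathbb Z^d\cap2\mathbb B}\theta_p\,\chi\Big(\frac{y-p}h\Big)\Big].$$

The bumps have bounded overlap. So a small $c_0=c_0(d)$ ensures that $f_\theta\in\mathcal F$ whenever $\|\theta\|_\infty\le2$. Let $\gamma=c_0h^2$.

**Verification.** Fix $x\in\Lambda_a$ and a nearest point $p\in h\mathbb Z^d$. Then $p$ differs from $x$ only in the first coordinate, and by at most $h/2$. By the subtraction formula for the sine, some $\Delta$ with at most three nonzero entries, all in $[-1,1]$, gives

$$f_\Delta(y)=c_0\Big[r^2\sin\frac{\pi(y_1-x_1)}{2r}+h^2\chi\Big(\frac{y-p}h\Big)\Big].$$

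Thus $f_\Delta(x)=\gamma$. At every other point of $\Lambda_a$, the sine vanishes and $\|y-p\|\ge h$, so $f_\Delta(y)=0$.

On $\Lambda_{a-l}$ with $1\le l\le a-1$, the first term in the bracket is $-r^2\sin(\pi l/(2K))$. Since $r^2=Kh^2$, this lies in $[-2lh^2,-lh^2]$. The second term lies in $[0,h^2]$. Hence $-2(K-1)\gamma\le f_\Delta\le0$ there, and (7) gives condition 2.

Finally,

$$\frac n{K|\Lambda_a|}\le\frac{Cnh^d}{\sqrt K}\le Ch^{-4},$$

so condition 3 holds for small $c_0$. Lemma B.1 yields $\mathcal R(n,m,\nu)\ge ch^4\ge c(\sqrt\kappa/n)^{4/(d+4)}$. ∎

### B.3 Proof of Proposition 2.2

Here the keys lie on expanding spheres. Let $K=\lceil n^{2/(d+5)}\rceil\le m$. Let $U$ be a maximal set of unit vectors with pairwise distances at least $2/\sqrt K$, so that $|U|\ge cK^{(d-1)/2}$. Put

$$r_a=\frac12+\frac a{2K},\qquad\Lambda_a=r_aU,\qquad f_\theta(y)=c_0\Big(\theta_0+\sum_{l=1}^d\theta_ly_l\Big),\qquad\gamma=\frac{c_0}{2K}.$$

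For $x=r_ae$ with $e\in U$, take $f_\Delta(y)=c_0\big(e^\top y-r_a+1/(2K)\big)$. Then $f_\Delta(x)=\gamma$.

Earlier spheres have radius at most $r_a-1/(2K)$, so $f_\Delta\le0$ on them. Any other point $y=r_ae'$ of $\Lambda_a$ satisfies

$$e^\top y=r_a\big(1-\|e-e'\|^2/2\big)\le r_a-1/K.$$

So condition 2 holds with $\nu=0$.

Also $n/(K|U|)\le CnK^{-(d+1)/2}\le CK^2$. A small $c_0$ therefore ensures both condition 3 and $f_\theta\in\mathcal F$. Lemma B.1 gives risk at least $cK^{-2}\ge cn^{-4/(d+5)}$. ∎

## C Appendix: Proof of Proposition 2.3

### C.1 Point-wise Error

Expanding the square shows that

$$\delta_i=\min_{\rho\in\mathbb R^d}\Big\{\sum_{j\le i}w_{ij}\big(1-z_{ij}^\top\rho\big)^2+\|\rho\|^2\Big\}, \tag{8}$$

with minimizer $\rho_i$. The term $j=i$ gives $\delta_i\ge1$. From (2) we obtain $\sum_js_{ij}=1$ and $\sum_js_{ij}z_{ij}=\rho_i/\delta_i$. Together with (8), this gives

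$$\Big\|\sum_js_{ij}z_{ij}\Big\|^2+\sum_j\frac{s_{ij}^2}{w_{ij}}=\frac1{\delta_i}.$$

Since $w_{ij}\le1$, the variance is at most $1/\delta_i$. By Cauchy–Schwarz, the squared bias is at most

$$\beta_{k_i}(s_i)^2\le\delta_i^{-1}\Big(1+\sum_jw_{ij}\|z_{ij}\|^4\Big).$$

Therefore

$$\mathbb E\big(o_i-f(k_i)\big)^2\le\frac1{\delta_i}\Big(2+\sum_{j\le i}w_{ij}\|z_{ij}\|^4\Big). \tag{9}$$

For affine $f$ there is no Taylor remainder, and the sum in (9) can be omitted.

### C.2 Cumulative Error

Partition $\mathbb R^d$ into a grid of cubes of diameter $h$.

**Lemma C.1.** *Every cube $Q$ satisfies $\sum_{i:k_i\in Q}1/\delta_i\le C\log(2n)$.*

*Proof.* Let $j_0$ be the first position whose key lies in $Q$. For positions with keys in $Q$, put

$$\phi_j=(1,\ k_j-k_{j_0}),\qquad G_i=\operatorname{diag}(0,I_d)+\sum_{j\le i,\ k_j\in Q}\phi_j\phi_j^\top.$$

Then $G_{j_0}=I_{d+1}$ and $G_i\preceq2nI_{d+1}$. Two keys in $Q$ have $w_{ij}\ge1/3$. Keeping only these keys in (8) gives

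$$3\delta_i\ge\min\{\theta^\top G_i\theta:\ \theta^\top\phi_i=1\}=\big(\phi_i^\top G_i^{-1}\phi_i\big)^{-1}.$$

For $i>j_0$, let $i^-$ be the preceding position with a key in $Q$. The matrix determinant lemma gives

$$\phi_i^\top G_i^{-1}\phi_i=1-\frac{\det G_{i^-}}{\det G_i}\le\log\frac{\det G_i}{\det G_{i^-}}.$$

The logarithms telescope, so the sum in the lemma is at most $3\big(1+(d+1)\log(2n)\big)$. ∎

At most $Ch^{-d}$ cubes meet $\mathbb B$. For every $j$, Gaussian decay gives

$$\sum_Q\ \sup_{x\in Q}\ e^{-\|k_j-x\|^2/h^2}\|k_j-x\|^4\le Ch^4.$$

Sum (9) over $i$, group the positions by cube, and apply Lemma C.1. This yields

$$\sum_{i=1}^n\mathbb E\big(o_i-f(k_i)\big)^2\le C\log(2n)\big(h^{-d}+nh^4\big),$$

without the term $nh^4$ when $f$ is affine. Dividing by $n$ proves Proposition 2.3. ∎
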